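# Obstacle-Adaptive Headway Control and Motion Prediction for Safe Unicycle Motion with Clearance-Independent Travel Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Headway control steers a kinematic unicycle through a point placed ahead of it. İşleyen, van de Wouw and Arslan obtained global convergence in the obstacle-free plane by letting the headway distance vanish at the goal. In this paper, we let it vanish on the boundary of a known static domain as well. Suppose the domain carries a locally Lipschitz guidance field whose integral curves reach the goal with finite length. We construct a feedback, locally Lipschitz away from the goal, that brings a unicycle able to reverse from every pose in the domain to the goal, without leaving the domain and within prescribed speed and turn-rate limits. For a suitably capped headway distance with Lipschitz constant $\kappa<1$, the full-speed version arrives within time $\frac{1+2\kappa}{(1-\kappa)^2}T_{\rm ref}+\pi/\bar\omega$, whatever the clearance. Here $\bar\omega$ is the turn-rate limit, and $T_{\rm ref}$ is the least time needed to drive exactly along the guidance curve from the initial headway point. As $\kappa\to0$, this bound is worst-case optimal in vanishingly narrow corridors around any smooth simple path, among all controllers whose motion depends continuously on the initial orientation. We also solve the original closed loop in elementary functions and tighten its triangular motion bound for initially backward motion.

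## I. Introduction

Differential drive robots in homes and warehouses routinely start next to a wall, face the wrong way, or pass through gaps barely wider than their bodies. Motion planners usually ignore their orientation and return a path or a vector field for a freely moving point. A controller has to execute such a plan with limited velocities, without collisions, and with little loss of time.

In this paper, we show that headway control achieves this when the headway distance has Lipschitz constant below one and vanishes exactly at the goal and outside the planning domain. The robot is then in the domain if and only if its headway point is, so safety and convergence both pass from the plan to the robot. We bound the time lost in this transfer and prove a matching lower bound for narrow corridors.

### A. Motivation and Relevant Literature

Feedback linearization through a headway point is classical [2]. With a fixed headway distance, the robot misses the goal, and a safety guarantee for the headway point covers the robot only after obstacles are enlarged, as in [3]. İşleyen, van de Wouw and Arslan [1] remove the first defect by taking the headway distance proportional to the distance to the goal. They prove global convergence [1, Prop. 1] and a triangular bound on the trajectory [1, Lemma 7]. Their observation that the robot and the headway point are at the goal together [1, Lemma 1] is the idea we extend. Their controller takes no account of obstacles or input limits. Safety comes from a time governor [4], whose progress at a fixed gain is at most proportional to the clearance.

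Related work provides conic [5] and diamond-shaped [6] motion predictions for other controllers, dual-headway pose control with convex predictions on restricted sets of poses [7], and safe goal selection through barrier corridors [8]. These methods fix an obstacle-free controller and then restrict its goals. Other methods act on a plan directly. Vasilopoulos and Koditschek [9] lift a workspace diffeomorphism to unicycle poses, and Qiao et al. [10] obtain safety and convergence by diffeomorphic alignment of vector fields. Amiri, Sakçak and LaValle [11] establish safety from almost every state for fields that point inward at obstacles. Their convergence proposition concerns unsaturated steering, and they discuss saturation separately.

Safe unicycle navigation as such is therefore known. What we add is a guarantee for every pose and every guidance field under hard input limits, together with a sharp travel time bound that does not involve clearance. We know of no earlier result of this kind.

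### B. Contributions and Organization of the Paper

The main results are Propositions 1, 2 and 7. In Section II, we extend [1, Prop. 1] from straight reference motion in the plane to any domain with a guidance field, with collision avoidance and input limits (Proposition 1). We then bound path length, turning and travel time (Proposition 2). In simply connected domains, we also attain a prescribed final orientation from almost every pose (Proposition 3). In Section III, we give motion predictions and the exact trajectories of the controller of [1] (Propositions 4–6). In Section IV, we determine the optimal worst-case travel time of continuous control in the narrow-corridor limit (Proposition 7). Section V concludes, and the Appendix proves the lemmas.

## II. Unicycle Obstacle-Adaptive Headway Control

In this section, we define the headway distance and the controller, and then study the closed-loop motion.

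### A. Kinematic Unicycle Robot Model

Write $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=(-\sin\theta,\cos\theta)$. The robot has position $x\in\mathbb R^2$ and orientation $\theta\in\mathbb S=\mathbb R/2\pi\mathbb Z$, and it obeys

$$\dot x=v\,e(\theta),\qquad \dot\theta=\omega,\qquad |v|\le\bar v,\quad|\omega|\le\bar\omega, \tag{1}$$

where $\bar v,\bar\omega\in(0,\infty]$. We set $1/\infty=0$. Angles are lifted continuously to $\mathbb R$ along trajectories.

The collision-free positions form an open set $\mathcal F$ containing the goal $x^*$. A *domain* is a connected open set $U$ containing $x^*$, and $U^\circ:=U\setminus\{x^*\}$. If $U\subseteq\mathcal F$, then motion in $U$ is collision-free. No regularity of $\partial U$ is assumed.

### B. Obstacle-Adaptive Headway Distance

Fix $\kappa\in(0,1)$. A function $\varepsilon:\mathbb R^2\to[0,\infty)$ is an *admissible headway distance* for $U$ if it is $\kappa$-Lipschitz, is positive exactly on $U^\circ$, and has a locally Lipschitz gradient on $U^\circ$. The headway point is

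$$h:=x+\varepsilon(x)\,e(\theta). \tag{2}$$

**Lemma 1** *(Existence of Headway Distances)* For every domain $U$ and every $\bar\varepsilon\in(0,\infty]$, there is an admissible $\varepsilon\le\bar\varepsilon$. If $\mathbb R^2\setminus U$ is a union of nonempty closed convex sets $C_1,\dots,C_N$, one can take, on $U^\circ$,

$$\frac1{\varepsilon(x)}=\frac1{\bar\varepsilon}+\frac1{\kappa\|x-x^*\|}+\sum_{i=1}^N\frac1{\kappa\operatorname{dist}(x,C_i)}. \tag{3}$$

*Proof.* See Appendix A. ∎

For $N=0$ and $\bar\varepsilon=\infty$, this is the headway distance of [1]. The next lemma is the reason why obstacles need not be enlarged.

**Lemma 2** *(Being in the Domain)* Let $\varepsilon$ be admissible for $U$, and let $\|u\|\le1$. The map $H_u(x):=x+\varepsilon(x)u$ is a bijection of $\mathbb R^2$ that maps $U^\circ$ onto $U^\circ$ and fixes all other points. It changes distances by a factor between $1-\kappa$ and $1+\kappa$. In particular, for every nonempty $Z\subseteq\mathbb R^2\setminus U^\circ$,

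$$(1-\kappa)\operatorname{dist}(x,Z)\le\operatorname{dist}(H_u(x),Z)\le(1+\kappa)\operatorname{dist}(x,Z). \tag{4}$$

*Proof.* See Appendix B. ∎

### C. Unicycle Control with Obstacle-Adaptive Headway Distance

A *guidance field* on $U$ is a locally Lipschitz unit vector field $\tau=e(\alpha)$ on $U^\circ$ with the following property. The integral curve $p(s)$ from any point of $U^\circ$ stays in $U^\circ$ on a finite interval $[0,L)$ and tends to $x^*$ as $s\to L$. There are two basic examples.

- The *radial field* $\tau(h)=(x^*-h)/\|x^*-h\|$ is a guidance field on every domain that is star-shaped about $x^*$.
- If $x^*$ is a locally exponentially stable equilibrium of a locally Lipschitz field $f$ on $\mathcal F$, then $f/\|f\|$ is a guidance field on its basin of attraction. For the negative gradient of a navigation function [12], this basin has full measure in $\mathcal F$.

Let $\phi:=\alpha(h)-\theta$ and $g:=\nabla\varepsilon(x)^{\rm T}e(\theta)\in[-\kappa,\kappa]$. Choose a gain $k\in(0,\infty]$. The *full-speed* choice $k=\infty$ is allowed only when $\bar v$ and $\bar\omega$ are both finite. On $U^\circ\times\mathbb S$, define

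$$v=\frac{\sigma\cos\phi}{1+g},\qquad\omega=\frac{\sigma\sin\phi}{\varepsilon(x)},\qquad
\frac1\sigma=\max\left\{\frac1{k\|h-x^*\|},\ \frac{|\cos\phi|}{(1+g)\bar v},\ \frac{|\sin\phi|}{\varepsilon(x)\bar\omega}\right\}. \tag{5}$$

Once at the goal, the robot rests. Scaling both inputs by a common factor to respect their limits is a standard device [13]. The controller of [1] is exactly the case $U=\mathbb R^2$, $\varepsilon=\kappa\|x-x^*\|$, $\tau$ radial and $\bar v=\bar\omega=\infty$.

**Proposition 1** *(Safe Global Convergence)* Let $\tau$ be a guidance field on a domain $U$, and let $\varepsilon$ be admissible for $U$. The feedback (5) is locally Lipschitz on $U^\circ\times\mathbb S$ and satisfies the limits in (1). From every initial pose in $U\times\mathbb S$,

$$x(t)\in U\quad\text{for all }t\ge0,\qquad\lim_{t\to\infty}x(t)=x^*.$$

The headway point traces the integral curve of $\tau$ from $h(0)$. The distance of the robot to any nonempty set outside $U$ is at least $1/(1+\kappa)$ times that of the headway point.

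*Proof.* By Lemma 2, $x\in U^\circ$ implies $h\in U^\circ$, so $\phi$ is defined. The maximum in (5) is positive, finite and locally Lipschitz. This gives the regularity of the feedback, and the input limits follow directly from (5). Differentiating (2) gives

$$\dot h=(1+g)v\,e(\theta)+\varepsilon\omega\,e^\perp(\theta)=\sigma\,\tau(h).$$

Hence, along a maximal solution in $U^\circ\times\mathbb S$, we have $h(t)=p(s(t))$ with $\dot s=\sigma>0$ and $s<L$.

Suppose that $s(t)$ increases to some $s_1<L$. Then $h$ stays in a compact subset of $U^\circ$. So does $x$, by (4) with $Z=\{x^*\}$ and $Z=\mathbb R^2\setminus U^\circ$. The solution therefore exists for all time, and $\sigma$ has a positive lower bound along it. This contradicts $s\le s_1$.

Thus $s\to L$, so $h\to x^*$, and $x\to x^*$ by (4). For finite $k$ this takes infinite time, because $\sigma\le k\|h-x^*\|$. If it takes finite time, then $\bar\omega<\infty$, so $\theta$ has a limit and the solution continues at rest. The clearance claim is (4). ∎

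For example, take the radial field on the visibility region $\mathcal V:=\{x:[x,x^*]\subseteq\mathcal F\}$. Every pose that sees the goal then reaches it safely. This includes every pose that a closed convex motion prediction can certify, for any controller converging to $x^*$, because such a prediction contains $[x,x^*]$. If $\mathbb R^2\setminus\mathcal F$ is a finite union of closed convex sets, their shadows as seen from $x^*$ are also closed and convex, so (3) applies to $\mathcal V$.

No choice of gains gives the controller of [1] this property.

**Lemma 3** *(Collision without Obstacle Adaptation)* Let $\mathcal F\ne\mathbb R^2$, let $\tau$ be radial, and let $\varepsilon$ be admissible for $\mathbb R^2$. Then some trajectory of (5) that starts in $\mathcal V\times\mathbb S$ leaves $\mathcal F$.

*Proof.* See Appendix C. ∎

### D. Geometric Properties of the Obstacle-Adaptive Headway Controller

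From now on, the assumptions of Proposition 1 hold and $x(0)\ne x^*$. A prime denotes differentiation with respect to the arc length $s$ of the curve $p$ starting at $h(0)$. By (5),

$$x'=\frac{\cos\phi}{1+g}\,e(\theta),\qquad\theta'=\frac{\sin\phi}{\varepsilon},\qquad\|x'\|\le\frac1{1-\kappa},\qquad|\varepsilon'|\le\frac\kappa{1-\kappa}. \tag{6}$$

For constant $\varepsilon$, the equation for $\theta$ is the classical bicycle-track equation [14]. Define

$$K:=\int_0^L|\alpha'|\,ds,\qquad T_{\rm ref}(p):=\int_0^L\max\left\{\frac1{\bar v},\frac{|\alpha'|}{\bar\omega}\right\}ds.$$

These are the total curvature of $p$ and the least time in which an already aligned unicycle can drive exactly along $p$. Let $\beta\in[0,\pi]$ be the unsigned angle between $e(\theta)$ and $\tau(h)$.

**Lemma 4** *(Guidance Alignment)* For almost every $s$, we have $\beta'\le|\alpha'|-|\theta'|$.

*Proof.* See Appendix D. ∎

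**Proposition 2** *(Clearance-Independent Travel Bounds)* Suppose $K<\infty$. The robot travels a distance of at most $L/(1-\kappa)$ and turns by at most $\beta(0)+K$ in total. The headway point reaches $p(s)$ by time

$$\int_0^s\frac{du}{k\|p(u)-x^*\|}+\bar T,\qquad\text{where}\quad\bar T=\frac{L}{(1-\kappa)\bar v}+\frac{\pi+K}{\bar\omega}. \tag{7}$$

If $\bar v,\bar\omega<\infty$ and $\varepsilon\le(1-\kappa)\bar v/(2\bar\omega)$, one may instead take

$$\bar T=\frac{1+2\kappa}{(1-\kappa)^2}\,T_{\rm ref}(p)+\frac\pi{\bar\omega}. \tag{8}$$

In particular, the full-speed controller reaches the goal by time $\bar T$.

*Proof.* The length and turning bounds follow by integrating (6) and Lemma 4. Moreover,

$$\frac{dt}{ds}=\frac1\sigma\le\frac1{k\|p-x^*\|}+\max\left\{\frac{\|x'\|}{\bar v},\frac{|\theta'|}{\bar\omega}\right\}. \tag{9}$$

Bounding the maximum by a sum gives (7).

For (8), put $c:=\bar\omega/((1-\kappa)\bar v)$. The maximum in (9) is at most $\max\{c,|\theta'|\}/\bar\omega$. Since $c\varepsilon\le1/2$, the angle $\gamma:=\arcsin(c\varepsilon)$ lies in $(0,\pi/6]$, and (6) gives

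$$2|\gamma'|\le\frac4{\sqrt3}\,c|\varepsilon'|\le\frac{3c\kappa}{1-\kappa}.$$

Note that $|\theta'|=\sin\beta/\varepsilon$ exceeds $c$ exactly when $\gamma<\beta<\pi-\gamma$. Consider the locally Lipschitz function

$$W:=\min\{\max\{\beta-\gamma,0\},\ \pi-2\gamma\}\in[0,\pi].$$

Where $\gamma<\beta<\pi-\gamma$, Lemma 4 gives $|\theta'|+W'\le|\alpha'|+|\gamma'|$ almost everywhere. Elsewhere, $|\theta'|\le c$ and $W'\in\{0,-2\gamma'\}$ almost everywhere. In both cases,

$$\max\{c,|\theta'|\}+W'\le\max\{c,|\alpha'|\}+2|\gamma'|\le\frac{1+2\kappa}{1-\kappa}\max\{c,|\alpha'|\}.$$

Integrate and divide by $\bar\omega$. Since $W(0)-W(s)\le\pi$ and $\int_0^L\max\{c,|\alpha'|\}\,ds\le\bar\omega T_{\rm ref}(p)/(1-\kappa)$, we obtain (8). ∎

For the radial field and finite $k$, (4) and (7) give

$$\|x(t)-x^*\|\le\frac{1+\kappa}{1-\kappa}\,\|x(0)-x^*\|\exp(-k(t-\bar T)).$$

Obstacles and input limits thus delay the exponential convergence of [1] by a bounded time and do not lower its rate.

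The guidance field also determines the final orientation.

**Lemma 5** *(Final Orientation)* Suppose $K<\infty$, and let $\alpha^*:=\lim_{s\to L}\alpha$. Then $\theta$ converges to $\alpha^*$ or to $\alpha^*+\pi$. Among the initial poses that share a given headway point, at most one has the second limit.

*Proof.* See Appendix E. ∎

**Lemma 6** *(Guidance with a Prescribed Approach Direction)* Let $U$ be a simply connected domain and $\theta^*\in\mathbb S$. There is a guidance field on $U$ with $K<\infty$ from every starting point and $\alpha^*=\theta^*$ from almost every starting point.

*Proof.* See Appendix F. ∎

**Proposition 3** *(Safe Pose Convergence)* Let $U$ be a simply connected domain, and use the field of Lemma 6 in (5). From every pose in $U\times\mathbb S$, the robot stays in $U$ and converges to $x^*$, in finite time if $k=\infty$. From almost every such pose, its orientation converges to $\theta^*$.

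*Proof.* The first claim follows from Propositions 1 and 2. In the coordinates $(h,\theta)$, the initial poses for which $\theta$ does not tend to $\theta^*$ form a Borel set. By Lemmas 5 and 6, this set has at most one point over almost every $h$, so it is null by Fubini's theorem. For each fixed $\theta$, the map $h\mapsto x$ is Lipschitz by Lemma 2. A second use of Fubini's theorem shows that the set is null in the coordinates $(x,\theta)$. ∎

## III. Unicycle Feedback Motion Prediction for Obstacle-Adaptive Headway Control

Proposition 1 needs no motion prediction to avoid known obstacles. A bound on the future motion is still useful, for instance for sharing space with other robots. In this section, we give one bound for general guidance fields and one for the radial field.

### A. Tubular Unicycle Feedback Motion Prediction

Let $\Gamma$ be the closure of the integral curve from the current headway point, and define

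$$\mathcal M(x,\theta):=\{z\in\mathbb R^2:\operatorname{dist}(z,\Gamma)\le\varepsilon(z)\}.$$

**Proposition 4** *(Tubular Motion Prediction)* The set $\mathcal M$ contains the future trajectory and lies in $U$. It is positively inclusive, that is, nonincreasing along the motion, and it shrinks to $\{x^*\}$. For the radial field, the Hausdorff distance satisfies

$$d_H\big(\mathcal M(x,\theta),\mathcal M(\tilde x,\tilde\theta)\big)\le\frac{(1+\kappa)\|x-\tilde x\|+\varepsilon(x)|\theta-\tilde\theta|}{1-\kappa}.$$

*Proof.* We have $\mathcal M=\bigcup_{\|u\|\le1}H_u^{-1}(\Gamma)$. The future headway points lie in $\Gamma\subset U$, and $\Gamma$ decreases to $\{x^*\}$. Lemma 2 therefore gives all claims but the last. It also gives $d_H(\mathcal M,\tilde{\mathcal M})\le d_H(\Gamma,\tilde\Gamma)/(1-\kappa)$. For the radial field, $\Gamma=[h,x^*]$, so $d_H(\Gamma,\tilde\Gamma)\le\|h-\tilde h\|$. By (2), this is at most the stated numerator. ∎

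### B. Quadrilateral and Exact Motion Range Prediction

Let $\tau$ be radial. Then $\tau(h)$ is constant along the motion and $\beta'=-\sin\beta/\varepsilon$. Subscript $0$ denotes initial values. If $\beta_0\in\{0,\pi\}$, the robot moves along $[x_0,x^*]$. Otherwise, $\beta$ decreases strictly, and it tends to $0$ by Lemma 5. If $\pi/2<\beta_0<\pi$, the robot reverses until $\beta=\pi/2$. Let $x_c$ and $h_c$ be its position and headway point at this cusp.

For $0<\beta_0<\pi$, let $n$ be the constant unit normal to $\tau$ with $e(\theta)=\cos\beta\,\tau-\sin\beta\,n$. With $D:=\|h-x^*\|$, equation (2) reads

$$x=x^*-a\tau+bn,\qquad a=D+\varepsilon\cos\beta,\qquad b=\varepsilon\sin\beta. \tag{10}$$

For $\varepsilon=\kappa\|x-x^*\|$, the bound of [1, Lemma 7] is $\operatorname{conv}(x_0,h_0,x^*)$ if $\beta_0\le\pi/2$. Otherwise, it is the triangle

$$\mathcal T:=\{0\le a\le a_0,\ \ 0\le b\le\kappa a/\sqrt{1-\kappa^2}\}.$$

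**Proposition 5** *(Quadrilateral Motion Bound)* For the radial field, any admissible $\varepsilon$ and $0<\beta_0<\pi$, the trajectory lies in

$$\mathcal Q:=\begin{cases}\operatorname{conv}(x_0,h_0,x^*),&\beta_0\le\pi/2,\\ \operatorname{conv}(x_0,x_c,h_c,x^*),&\beta_0>\pi/2.\end{cases}$$

This bound is positively inclusive, and $\mathcal Q\subseteq\mathcal T$ when $\beta_0>\pi/2$.

*Proof.* By (6), $a'=-\cos^2\beta/(1+g)$ and $b'=-\cos\beta\sin\beta/(1+g)$. So $a$ decreases strictly to $0$, and the trajectory is a graph $b(a)\ge0$ with slope $\tan\beta$ wherever $\beta\neq\pi/2$. Since $\beta$ increases with $a$, the graph is convex on each side of the cusp.

If $\beta_0\le\pi/2$, the graph lies below the chord $[x^*,x_0]$ and above both the axis $b=0$ and its tangent at $x_0$. This tangent, which may be vertical, meets the axis at $h_0$. This proves the first case.

If $\beta_0>\pi/2$, the first case covers the motion after the cusp. Before the cusp, the graph is convex and decreasing. It therefore lies in the triangle spanned by $x_0$, $x_c$ and the point of $[h_c,x_c]$ at height $b_0$, which is contained in $\mathcal Q$.

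For positive inclusion, note that $x(t)\in\mathcal Q$, that $x_c$ and $h_c$ are fixed during backward motion, and that $h(t)$ moves straight toward $x^*$. Finally, $b\le\varepsilon\le\kappa\sqrt{a^2+b^2}$ shows that the vertices of $\mathcal Q$ lie in $\mathcal T$. ∎

For the controller of [1], the cusp and indeed the whole trajectory are explicit. Put $r:=\|x-x^*\|$ and

$$\Delta:=\sqrt{1-\kappa^2\sin^2\beta},\qquad R(\beta):=\left[\frac{(\sin\beta)^{\kappa(1+\kappa)}\,(\Delta+\kappa\cos\beta)}{(\Delta+\cos\beta)^\kappa}\right]^{1/(1-\kappa^2)}.$$

**Proposition 6** *(Exact Adaptive Headway Motion)* For $\varepsilon=\kappa\|x-x^*\|$, the radial field and $0<\beta_0<\pi$, the robot traces the curve

$$x=x^*-r_0\frac{R(\beta)}{R(\beta_0)}\big(\Delta\,\tau-\kappa\sin\beta\;n\big),\qquad\beta_0\ge\beta>0. \tag{11}$$

As $\beta_0\to\pi$, we have $\operatorname{area}\mathcal Q/\operatorname{area}\mathcal T=O\big((\pi-\beta_0)^{\kappa/(1+\kappa)}\big)$.

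*Proof.* By (10), $b=\kappa r\sin\beta$, $a=r\Delta$ and $D=r(\Delta-\kappa\cos\beta)$. Since $\Delta^2-\kappa^2\cos^2\beta=1-\kappa^2$, we get $r=D(\Delta+\kappa\cos\beta)/(1-\kappa^2)$. From $D'=-1$ and $\beta'=-\sin\beta/(\kappa r)$,

$$\frac{d\ln D}{d\beta}=\frac\kappa{1-\kappa^2}\,\frac{\Delta+\kappa\cos\beta}{\sin\beta}
=\frac\kappa{1-\kappa^2}\left(\frac1{\Delta\sin\beta}-\frac{\kappa^2\sin\beta}\Delta+\kappa\cot\beta\right).$$

The three terms in parentheses are the derivatives of $\ln\frac{\sin\beta}{\Delta+\cos\beta}$, $\kappa\ln(\Delta+\kappa\cos\beta)$ and $\kappa\ln\sin\beta$. Integration shows that $r/R(\beta)$ is constant, which is (11).

Since $\Delta+\cos\beta=(1-\kappa^2)\sin^2\beta/(\Delta-\cos\beta)$, the value $R(\beta_0)$ has exact order $(\pi-\beta_0)^{-\kappa/(1+\kappa)}$ near $\pi$. The set $\mathcal Q$ lies in a rectangle with sides $r_0$ and $b_c=\kappa r_0R(\pi/2)/R(\beta_0)$, whereas $\operatorname{area}\mathcal T\ge\kappa\sqrt{1-\kappa^2}\,r_0^2/2$. ∎

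Formula (11) replaces the forward simulation used as ground truth in [1]. It also shows that the width of the exact motion is not Lipschitz at $\beta_0=\pi$. Hence $\mathcal Q$ is not a substitute for a Lipschitz prediction inside a governor.

## IV. Application: Safe Unicycle Path Following in Narrow Corridors

In this section, we apply the full-speed controller to path following and show that (8) is sharp in the narrow-corridor limit. The limits $\bar v$ and $\bar\omega$ are finite throughout.

### A. Safe Unicycle Path Following without a Governor

Let $P$ be a smooth simple unit-speed curve defined on a neighborhood of $[0,\ell]$, where $\ell>0$. Let $\vartheta(\xi)$ be its tangent angle and $\vartheta_\xi$ its curvature. Set $x^*=P(\ell)$ and $T_P:=T_{\rm ref}(P|_{[0,\ell]})$. For small $w>0$, the map

$$\Phi(\xi,y):=P(\xi)+y\,e^\perp(\vartheta(\xi))$$

is a diffeomorphism from $(-w,\ell+w)\times(-w,w)$ onto a corridor $\mathcal F_w$. Push the field $(\ell-\xi,-y)$ forward by $\Phi$ and normalize it. The result is a guidance field on $\mathcal F_w$ with integral curves

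$$u\mapsto\Phi\big((1-u)\xi_0+u\ell,\ (1-u)y_0\big),\qquad0\le u\le1. \tag{12}$$

By Propositions 1 and 2, the full-speed controller brings every pose in $\mathcal F_w\times\mathbb S$ safely to the goal in finite time. For comparison, the governor in [1] advances its path point at a speed of at most $\kappa_\sigma w$, where $\kappa_\sigma$ is its safety gain, because the predicted set contains that point. At a fixed gain, it needs time at least $\ell/(\kappa_\sigma w)$.

### B. Optimal Worst-Case Travel Time

A *strategy* assigns to each $\theta_0\in\mathbb R$ a trajectory of (1) in $\mathcal F_w$, with measurable inputs, that starts at $(P(0),\theta_0)$. Let $T(\theta_0)\in(0,\infty]$ be its first arrival time at $x^*$. The strategy is *continuous* if, for all $\theta_0$ and $t<T(\theta_0)$, the map from the initial orientation to the pose trajectory on $[0,t]$ is continuous at $\theta_0$ in the uniform norm.

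Every safe feedback that respects the limits and is locally Lipschitz away from the goal gives a continuous strategy. This includes time-varying feedback and dynamic feedback with continuous initialization. Let $T^*(w)$ be the infimum of $\sup_{\theta_0}T(\theta_0)$ over all continuous strategies.

Write $x=\Phi(\xi,y)$ and $\psi:=\theta-\vartheta(\xi)$. Put $\eta:=w^{1/3}<1$ and $J_j:=(j\pi-\arcsin\eta,\ j\pi+\arcsin\eta)$ for $j\in\mathbb Z$. The next lemma says that in a narrow corridor, advancing and turning around take separate stretches of time.

**Lemma 7** *(Aligned and Misaligned Travel)* For each $\delta>0$, there is a constant $C$ such that the following holds for all small $w$. Consider any trajectory of (1) in $\mathcal F_w$ that goes from $P(0)$ to $x^*$ in time at most $T_P+\pi/\bar\omega$.

(i) It spends time at least $T_P-\delta-C\eta$ with $|\sin\psi|<\eta$.

(ii) If $\psi$ visits two different intervals $J_j$, it spends time at least $\pi/\bar\omega-C\eta$ with $|\sin\psi|\ge\eta$.

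*Proof.* See Appendix G. ∎

**Proposition 7** *(Optimal Narrow-Corridor Travel Time)* For every smooth simple path $P$,

$$\lim_{w\to0}T^*(w)=T_P+\frac\pi{\bar\omega}.$$

The full-speed controller (5), with the guidance curves (12) and any admissible headway distances whose constants $\kappa$ tend to $0$ with $w$, attains this limit.

*Proof.* For the upper bound, note that $\varepsilon\le\kappa w$ on $\mathcal F_w$, so (8) applies for small $w$. The initial headway point has corridor coordinates $(\xi_0,y_0)=O(w)$. The curves (12) therefore converge in $C^2$ to $u\mapsto P(u\ell)$, uniformly in $\theta_0$. Their reference times converge to $T_P$, and (8) converges to $T_P+\pi/\bar\omega$.

For the lower bound, fix $\delta\in(0,T_P/2)$ and take $w$ small. It suffices to consider continuous strategies with $T(\theta_0)\le T_P+\pi/\bar\omega$ for all $\theta_0$. Define

$$A_j:=\{\theta_0\in\mathbb R:\psi(t)\in J_j\text{ for some }t<T(\theta_0)\}.$$

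Each $A_j$ is open by continuity of the strategy, and it contains $\vartheta(0)+j\pi$. By Lemma 7(i), these sets cover $\mathbb R$. Since $\mathbb R$ is connected, two of them intersect. For $\theta_0$ in the intersection, both parts of Lemma 7 apply and give

$$T(\theta_0)\ge T_P+\pi/\bar\omega-\delta-2C\eta.$$

Let $w\to0$ and then $\delta\to0$. ∎

Continuity is essential here. In a straight corridor, a discontinuous strategy can turn in place by at most $\pi/2$ and then drive forward or backward.

## V. Conclusions

A headway distance that vanishes at the goal and on the domain boundary transfers both convergence and safety from a guidance field to a unicycle. This extends the global convergence result of [1] to domains with obstacles and to limited inputs, for all initial orientations. The resulting travel time bound does not involve clearance, and it is asymptotically optimal among continuous strategies in narrow corridors.

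The results concern a kinematic robot that can reverse, has exact state information, and moves in a known static environment where collision depends only on position. The inputs stay bounded as the clearance shrinks, but the Lipschitz constant of the feedback does not. Acceleration limits, measurement noise and moving obstacles are left for future work.

## Appendix: Proofs

### A. Proof of Lemma 1

Write $U^\circ$ as a union of open disks $B_1,B_2,\dots$. Choose smooth functions $f_j\ge0$, positive exactly on $B_j$, and scale them so that their values, gradients and Hessians have norm at most $2^{-j}\min\{\kappa,\bar\varepsilon\}$. Then $\sum_jf_j$ is $C^2$, admissible and at most $\bar\varepsilon$.

For (3), let $C_0=\{x^*\}$ and $d_i=\operatorname{dist}(\cdot,C_i)$. Outside a closed convex set, the distance to it has a locally Lipschitz unit gradient. On $U^\circ$,

$$\nabla\varepsilon=\kappa\sum_{i=0}^N\left(\frac{\varepsilon}{\kappa d_i}\right)^2\nabla d_i,\qquad\sum_{i=0}^N\frac\varepsilon{\kappa d_i}\le1,$$

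so $\|\nabla\varepsilon\|\le\kappa$. Since $\varepsilon\le\kappa\min_id_i$, its extension by zero is continuous. Integration along line segments shows that the extension is $\kappa$-Lipschitz. ∎

### B. Proof of Lemma 2

The equation $H_u(x)=z$ says that $x$ is a fixed point of the contraction $x\mapsto z-\varepsilon(x)u$. Hence $H_u$ is a bijection. It fixes the zero set of $\varepsilon$ pointwise, so it maps the complement $U^\circ$ onto itself. The distortion bounds follow from

$$\|H_u(x)-H_u(z)-(x-z)\|\le\kappa\|x-z\|.$$

Taking the infimum over $z\in Z$, where $H_u(z)=z$, gives (4). ∎

### C. Proof of Lemma 3

Let $z$ be a point of $\mathbb R^2\setminus\mathcal F$ nearest to $x^*$. The open disk about $x^*$ of radius $\|z-x^*\|$ lies in $\mathcal V$. Choose $\theta$ with $0<e(\theta)^{\rm T}(x^*-z)<\varepsilon(z)$. At the pose $(z,\theta)$, we have $e(\theta)^{\rm T}(x^*-h)<0$, so $v<0$ and

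$$\tfrac d{dt}\|x-x^*\|^2=-2v\,e(\theta)^{\rm T}(x^*-z)>0.$$

The trajectory through $(z,\theta)$ was therefore inside the disk shortly before it reached $z\notin\mathcal F$. ∎

### D. Proof of Lemma 4

The functions $\alpha$ and $\beta$ are locally Lipschitz in $s$. Where $0<\beta<\pi$, take $\phi\in(-\pi,\pi)$, so that $\beta=|\phi|$. By (6), $\theta'$ has the sign of $\phi$, and hence $\beta'=\operatorname{sign}(\phi)\alpha'-|\theta'|$. Where $\beta\in\{0,\pi\}$, we have $\theta'=0$. Moreover, $\beta'=0$ there whenever it exists, because $\beta$ is extremal. ∎

### E. Proof of Lemma 5

Put $\nu:=\kappa/(1-\kappa)$. By Lemma 4, $\int_0^L\sin\beta/\varepsilon\,ds=\int_0^L|\theta'|\,ds<\infty$, so $\theta$ and $\beta$ converge. By (4), $\varepsilon\le\kappa\|x-x^*\|\le\nu(L-s)$, so $\int_0^Lds/\varepsilon=\infty$. The limit of $\beta$ is therefore $0$ or $\pi$.

Consider two poses with the same headway point, with orientations $\theta_1,\theta_2$ and headway distances $\varepsilon_1,\varepsilon_2$. Then

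$$|\varepsilon_1-\varepsilon_2|\le\kappa\|\varepsilon_1e(\theta_1)-\varepsilon_2e(\theta_2)\|\le\kappa|\varepsilon_1-\varepsilon_2|+\kappa\varepsilon_2|\theta_1-\theta_2|,$$

so $|\varepsilon_1-\varepsilon_2|\le\nu\varepsilon_2|\theta_1-\theta_2|$. In particular, along a fixed curve $p$, the equation for $\theta$ in (6) is a scalar differential equation with unique solutions.

Suppose that two distinct solutions both have $\beta\to\pi$. Choose lifts $\theta_i=\alpha+\pi+\delta_i$ with $\delta_i\to0$. By uniqueness, we may assume $\delta_1>\delta_2$ throughout. Choose $d\in(0,\pi/2)$ with $\cos d>\nu\sin d$. Once $|\delta_1|,|\delta_2|\le d$,

$$(\delta_1-\delta_2)'=\frac1{\varepsilon_1}\left(\sin\delta_1-\sin\delta_2+\frac{\varepsilon_2-\varepsilon_1}{\varepsilon_2}\sin\delta_2\right)\ge\frac{\cos d-\nu\sin d}{\varepsilon_1}(\delta_1-\delta_2)>0.$$

This contradicts $\delta_1-\delta_2\to0$. ∎

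### F. Proof of Lemma 6

First let $U$ be star-shaped about $x^*$, and let it contain the closed disk of radius $\rho>0$ about $x^*$. Write $h=x^*-De(\mu)$, and let $\tau$ be the normalization of

$$e(\mu)+G\,e^\perp(\mu),\qquad G:=\max\{0,1-D/\rho\}\sin(\mu-\theta^*).$$

Along integral curves, $D'\le-1/\sqrt2$ and $d\mu/dD=G/D$. The curves are radial outside the disk, so they stay in $U$ and reach $x^*$ with finite length.

On the ray $\mu=\theta^*+\pi$, the curve is straight. Off this ray, $\mu$ tends monotonically to $\theta^*$, because $\int_0^\rho dD/D$ diverges. Hence $\alpha=\mu+\arctan G$ has bounded variation and tends to $\theta^*$.

This covers $U=\mathbb R^2$. For any other simply connected domain, the Riemann mapping theorem gives a conformal bijection $\Psi$ from the unit disk onto $U$, with $\Psi(0)=x^*$ and complex derivative $\Psi_z(0)>0$. Push forward the field just constructed on the unit disk, and normalize it. Each original curve has compact closure in the disk, so its image has finite length. The tangent angle gains the term $\arg\Psi_z$, which is smooth on the disk and vanishes at $0$. Thus $K$ stays finite and $\alpha^*$ is unchanged. The exceptional set is the image of one radius, which is null. ∎

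### G. Proof of Lemma 7

Let $\lambda_0(\xi)=\operatorname{sign}\vartheta_\xi$ where $|\vartheta_\xi|/\bar\omega>1/\bar v$, and let $\lambda_0=0$ elsewhere. Approximating $\lambda_0$ in $L^1$, choose a Lipschitz function $\lambda$ with $|\lambda|\le1$ such that

$$m:=\frac{1-|\lambda|}{\bar v}+\frac{\lambda\vartheta_\xi}{\bar\omega}\qquad\text{satisfies}\qquad\int_0^\ell m\,d\xi\ge T_P-\delta.$$

Below, implied constants depend only on $P$, $\bar v$, $\bar\omega$ and $\delta$. Let $T\le T_P+\pi/\bar\omega$ be the duration of the trajectory. In corridor coordinates,

$$\dot\xi=\frac{v\cos\psi}{1-\vartheta_\xi y}=v\cos\psi+O(w),\qquad\dot y=v\sin\psi,\qquad\dot\psi=\omega-\vartheta_\xi\dot\xi.$$

In particular, $\dot\xi$ and $\dot\psi$ are $O(1)$. Define

$$\zeta(\psi):=\min\left\{1,\frac{\sin^2\psi}{\eta^2}\right\},\qquad q(\psi):=\frac{\sin\psi\cos\psi}{\max\{\sin^2\psi,\eta^2\}}.$$

Then $|q|\le1/\eta$, the function $q$ is $\eta^{-2}$-Lipschitz, and $\zeta\dot\xi=q\dot y+O(w)$. Let $f$ be either of the Lipschitz functions $m$ and $\vartheta_\xi$, and let $I\subseteq[0,T]$ be an interval. Integration by parts and $|y|<w$ give

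$$\int_If(\xi)\,\zeta\,\dot\xi\,dt=\big[fqy\big]_{\partial I}-\int_Iy\,\frac{d(fq)}{dt}\,dt+O(w)=O(w/\eta^2)=O(\eta). \tag{13}$$

*(i)* The input limits imply

$$m\dot\xi+\frac{\lambda\dot\psi}{\bar\omega}=(1-|\lambda|)\frac{\dot\xi}{\bar v}+\lambda\frac\omega{\bar\omega}\le1+O(w).$$

Multiply by $1-\zeta\ge0$ and integrate. Since $\xi$ runs from $0$ to $\ell$, (13) yields

$$\int_0^T(1-\zeta)\,dt\ge\int_0^\ell m\,d\xi+\frac1{\bar\omega}\int_0^T\lambda\dot X\,dt-O(\eta),\qquad X(t):=\int_{\psi(0)}^{\psi(t)}(1-\zeta(u))\,du.$$

The function $1-\zeta$ has integral $O(\eta)$ over each period, and $\psi(t)-\psi(0)=O(1)$. Hence $X=O(\eta)$. Since $\frac d{dt}\lambda(\xi)=O(1)$, integration by parts gives $\int_0^T\lambda\dot X\,dt=O(\eta)$. Finally, $1-\zeta$ is at most the indicator of $\{|\sin\psi|<\eta\}$, which proves (i).

*(ii)* There is a time interval $I$ on which $\psi$ crosses the gap between two consecutive intervals $J_j$ without leaving that gap. On $I$ we have $\zeta=1$, so (13) with $f=\vartheta_\xi$ gives

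$$\bar\omega|I|\ge\left|\int_I\omega\,dt\right|\ge\left|\int_I\dot\psi\,dt\right|-\left|\int_I\vartheta_\xi\dot\xi\,dt\right|\ge\pi-2\arcsin\eta-O(\eta).$$

This proves (ii). ∎
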